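\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Perr}{P_{\mathrm{error}}}
\newcommand{\AWTC}{\mathrm{AWTC}_{p,r}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{On Four-Wise Independent Pseudolinear Codes for Correcting Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the binary \textit{adversarial wiretap channel}, a computationally unbounded adversary reads a fraction $r$ of the transmitted bits and then flips a fraction $p\in(0,1/2)$. Ruzomberka, Nikbakht, Brinton and Poor showed that in the \textit{less noisy region} $r<1-H_2(p)$, random pseudolinear codes come within $\epsilon$ of capacity when their independence parameter $k$ is of order $1/\epsilon$. They asked whether $k$ must be this large.

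We show that $k=4$ suffices, and that $k=3$ does not in general. For fixed $(p,r)$ in the less noisy region and any fixed average error probability, the code $u\mapsto G(u,u^3)$ with a random binary matrix $G$ comes within \textit{a constant number of bits} of the sphere-packing bound, even if the adversary reads adaptively.

We then go beyond the less noisy region by adding private noise to the same codes, and we prove a converse for all stochastic codes. It follows that the capacity equals $1-H_2(p)$ exactly when $r\le 1-H_2(p)$, and that for fixed $p$, exceeding this threshold by a small $\Delta$ costs $\Theta(\Delta/\log(1/\Delta))$ in rate. As $p\to1/2$ with $r/(1-H_2(p))$ fixed, we determine the limit of the normalized capacity and show that these codes attain it. Encoding takes quadratic time; we do not give an efficient decoder.
\end{abstract}

\section{Introduction}

How much randomness must go into a code that corrects adversarial errors at the best possible rate? We study this question for the binary adversarial wiretap channel $\AWTC$. A sender Alice transmits $n$ bits. An adversary who knows the code inspects $rn$ of them and then flips up to $pn$ positions of the word before it reaches the receiver Bob. Alice and Bob share no secret, and the adversary's computation is unrestricted.

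In the \textit{less noisy region} $r<1-H_2(p)$, where $H_2$ is the binary entropy function, codes with independent random codewords achieve the capacity $1-H_2(p)$ of the binary symmetric channel (BSC) \cite{Wang2016,DJL}. Such codes take exponentially many bits to describe. Linear codes have short descriptions, but they miss capacity even when $r=0$ \cite{Langberg}. Ruzomberka, Nikbakht, Brinton and Poor \cite{RNBP} showed that \textit{pseudolinear codes} achieve capacity with descriptions of polynomial size, provided that the independence among the codewords grows as the rate approaches capacity. In this article we find the exact amount of independence needed, reduce the gap to the optimal message length from $\epsilon n$ bits to $O(1)$ bits, and extend the codes past the less noisy region.

\subsection{Pseudolinear Codes}\label{sec:pl}

Pseudolinear codes are due to Guruswami and Indyk \cite{GI}. Let $\mathcal{U}=\{0,1\}^{Rn}$ be the message set. Let $H$ be a binary matrix with $m$ rows and one column $h(u)$ for each nonzero $u\in\mathcal{U}$, such that any $k$ or fewer columns are linearly independent. In other words, $H$ is a parity check matrix of a code with distance at least $k+1$. Put $h(0)=0$. A matrix $G\in\{0,1\}^{n\times m}$ then defines the $(n,Rn,k)$ pseudolinear (PL) code
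\[
\C(u)=Gh(u).
\]
When $G$ is uniform, the codewords of the nonzero messages are uniform and $k$-wise independent. BCH codes give $m=O(kRn)$ \cite{MS}.

For $k=4$, we may identify $\mathcal{U}$ with the field of $2^{Rn}$ elements and take $h(u)=(u,u^3)$, as in the double-error-correcting BCH code. The code is then described by $2Rn^2$ bits, and encoding consists of one cubing and one matrix-vector product.

\subsection{Results}

To reach rate $1-H_2(p)-\epsilon$, the main theorem of \cite{RNBP} requires $\lfloor k/2\rfloor\epsilon/2>1+H_2(p)+r$. Thus $k>4/\epsilon$, and the size of $G$ grows like $n^2/\epsilon$. Whether such a bound on $k$ is necessary was left open there. Our first result shows that it is not. Throughout, the error probability is averaged over a uniform message.

\begin{thmA}[Informal Version of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Fix $p\in(0,1/2)$ and $r<1-H_2(p)$, and allow the adversary to read adaptively. With probability at least $1-2^{-n}$, a random PL code with $k=4$ and any fixed rate $R\in(r,1-H_2(p))$ has exponentially small error probability. If only a fixed error probability $\delta$ is required, then for large $n$ its message length can be taken within $O_{p,r,\delta}(1)$ bits of the largest that any code allows.
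\end{thmA}

Theorem A holds for every admissible matrix $H$. For $k=3$ there is an admissible $H$ for which every $G$ misses capacity (Proposition \ref{prop:opt}), so the value $4$ is best possible.

Our second result concerns adversaries who read more. Here Alice \textit{dithers} her codeword: she flips each bit independently with probability $q$, using coins that Bob does not know. Let $C(p,r)$ be the capacity of the $\AWTC$ when the encoder may use private randomness.

\begin{thmB}[Informal Version of Theorems \ref{thm:dither}, \ref{thm:conv} and Corollary \ref{cor:cap}]
For fixed $p\in(0,1/2)$, we have $C(p,r)=1-H_2(p)$ if and only if $r\le1-H_2(p)$. If $r=1-H_2(p)+\Delta$ with $\Delta\downarrow0$, then
\[
C(p,r)=1-H_2(p)-\Theta_p\!\left(\frac{\Delta}{\log(1/\Delta)}\right).
\]
If instead $p\to1/2$ with $r/(1-H_2(p))$ fixed, then $C(p,r)/(1-H_2(p))$ tends to an explicit limit. In each statement, the lower bound is attained by random PL codes with $k=4$, dithered when $r\ge 1-H_2(p)$.
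\end{thmB}

For example, $(p,r)=(0.25,0.2)$ lies outside the less noisy region, since $1-H_2(0.25)\approx0.189$. At this point no deterministic code has positive rate (Theorem \ref{thm:conv}), while dithering with $q=0.02$ achieves rate $0.173$ (Theorem \ref{thm:dither}). For a fixed pair $(p,r)$ outside the region, our upper and lower bounds do not coincide in general.

The achievability proofs rest on one concentration inequality (Lemma \ref{lem:conc}) for sums over pairs of codewords. The proof in \cite{RNBP} uses $k$-wise independence to control $\lfloor k/2\rfloor$ moments of such a sum. We use the linearity of $G$ to control \textit{every} moment, and we need from $H$ only that different pairs of messages give different sums $h(u)\oplus h(u')$.

\subsection{Related Work \& Discussion}

The capacity for $r=0$ follows from the work of Csisz\'ar and Narayan \cite{CN}; see also \cite{Langberg}. Kosut and Kliewer \cite{KK} gave finite-blocklength bounds for that case using independent codewords. Guruswami and Smith \cite{GS} gave efficiently decodable codes for $r=0$. They also showed that a list-decodable linear code, preceded by an algebraic manipulation detection code \cite{Cramer}, achieves capacity there. The map $u\mapsto(u,u^3)$ plays a related role for us. For $r>0$, the closest work is \cite{RNBP} and its companion on semantic secrecy \cite{RNBLP}, both of which need $k$ to be sufficiently large. We follow \cite{RNBP} in counting confusable pairs for each observation and error string.

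Bounding a moment by sorting vectors according to their linear dependencies is a familiar technique. It underlies the analysis of random linear codes \cite{ZP,GHK} and tail bounds for linear hashing \cite{Bshouty,SSV}. Lemma \ref{lem:conc} applies it to sums over pairs, where the distance of $H$ enters.

Dey, Jaggi and Langberg \cite{DJL} considered an adversary who sees the codeword through a BSC. They showed that once this view is good enough, deterministic codes do no better than against an omniscient adversary, and they left the stochastic case open. Theorem B addresses the corresponding question for the $\AWTC$; it makes no claim about the BSC view. Dithering is an instance of channel prefixing \cite{CK}, and encoder noise was used against delayed jammers in \cite{DJLSdelay}. Budkuley et al.\ \cite{Budkuley} gave a symmetrizability condition for general myopic channels that forces zero capacity, and showed it to be necessary in their sufficiently myopic setting. What we add is that dithering works with $k=4$ and adaptive reads, together with a converse at positive rates.

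That converse combines several known tools: symmetrization \cite{CN}, pushing toward a codeword sampled from a posterior \cite{DJLScausal}, conditioning on a few random coordinates \cite{Montanari}, the area theorem for erasures \cite{AKB}, and the telescoping comparison of two channels \cite{CK}.

Two questions remain. One is whether the codes $G(u,u^3)$ can be decoded efficiently near capacity. The other is whether Theorem \ref{thm:dither} gives the exact capacity for fixed $p$ and small $\Delta$.

\section{Preliminaries and Formal Results}\label{sec:model}

\subsection{Notation}

Logarithms are to base $2$. We write $|x|$ for Hamming weight and $x_{\Z}$ for the restriction of $x$ to the coordinates in $\Z$. Let $\B_{sn}=\{x\in\{0,1\}^n:|x|\le sn\}$. For fixed $s\le1/2$ we have $2^{nH_2(s)-o(n)}\le|\B_{sn}|\le2^{nH_2(s)}$. The inverse $H_2^{-1}$ takes values in $[0,1/2]$, and $p*q=p(1-q)+q(1-p)$. Shannon entropy and mutual information are denoted by $\Ent$ and $I$. The number of messages is $M$, and the number of reads is $\rho=\lfloor rn\rfloor$. When $R$ is fixed and $n$ grows, $Rn$ is rounded up to an integer.

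\subsection{Coding Scheme}

\textit{Encoding:} Alice's message $U$ is uniform on $\mathcal{U}$. With a PL code she sends $X=\C(U)$. With a \textit{$q$-dithered} PL code she sends $X=\C(U)\oplus W$, where $W$ is independent of $U$ and has i.i.d.\ Bernoulli($q$) entries.

\textit{Decoding:} Bob receives $Y=X\oplus e$ and outputs a message $u$ that minimizes $|Y\oplus\C(u)|$, breaking ties arbitrarily.

\textit{Model of the AWTC:} The adversary knows the code and may use randomness. It reads $\rho$ distinct coordinates of $X$ and then picks $e\in\B_{pn}$. An \textit{adaptive} adversary may choose each coordinate after seeing the earlier answers. A \textit{non-adaptive} adversary, as in \cite{RNBP}, chooses all coordinates beforehand.

\textit{Probability of Decoding Error:} We let $\Perr(\C)$ be the largest probability, over all adaptive adversaries, that Bob's output differs from $U$.

\textit{Capacity:} A rate $R$ is \textit{achievable} if some sequence of codes, with arbitrary decoders and possibly stochastic encoders, has $n\to\infty$, $\liminf\frac1n\log M\ge R$ and error probability tending to $0$. The supremum of achievable rates is $C(p,r)$. Our lower bounds hold against adaptive adversaries and our upper bounds use non-adaptive ones, so every statement about $C(p,r)$ holds in both models.

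\begin{definition}
Fix any matrix $H$ as in Section \ref{sec:pl}. Following \cite{RNBP}, we write $F(n,Rn,k)$ for the law of the PL code obtained from a uniformly random $G$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k\ge4$, $p\in[0,1/2)$ and $r\in[0,1]$, and let $n$, $Rn$ and $t$ be positive integers. With probability at least $1-2^{-n}$, a code $\C$ drawn from $F(n,Rn,k)$ satisfies
\begin{equation}\label{eq:main}
\Perr(\C)\le2^{4n/t}\left(2^{-(1-R)n}|\B_{pn}|+4^t\,2^{-(R-r)n}\right).
\end{equation}
\end{theorem}

The parameter $t$ belongs to the analysis and not to the code. Two choices of $t$ give Theorem A.

\begin{corollary}\label{cor:main}
Let $k\ge4$, $p\in[0,1/2)$ and $\gamma\triangleq1-H_2(p)-r>0$. Each of the following holds with probability at least $1-2^{-n}$ over $F(n,Rn,k)$.
\begin{enumerate}
\item[(a)] If $R=1-H_2(p)-\epsilon$ with $0<\epsilon<\gamma$, then $\Perr(\C)\le2^{-n\min\{\epsilon,\gamma-\epsilon\}+6\sqrt n+3}$.
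\item[(b)] If $\delta\in(0,1)$, $n$ is large enough in terms of $\gamma$ and $\delta$, and
\[
Rn=\left\lfloor n-\log|\B_{pn}|-\log\frac2\delta-\frac{16}{\gamma}\right\rfloor,
\]
then $\Perr(\C)\le\delta$.
\end{enumerate}
\end{corollary}

The next proposition collects two standard arguments, which show that both the message length in (b) and the condition $k\ge4$ are tight. Define
\[
R_{\mathrm{EB}}(p)=1-H_2\!\left(\tfrac12\left(1-\sqrt{1-4p}\right)\right)\quad\text{for }p\le1/4,
\]
and $R_{\mathrm{EB}}(p)=0$ for $p>1/4$. Note that $R_{\mathrm{EB}}(p)<1-H_2(p)$ for all $p\in(0,1/2)$.

\begin{proposition}\label{prop:opt}
Let $p\in(0,1/2)$. The following hold for every decoder, already when $r=0$.
\begin{enumerate}
\item[(a)] Every code, stochastic or not, with error probability at most $\delta<1$ has $\log M\le n-\log|\B_{pn}|+\log\frac1{1-\delta}$.
\item[(b)] The matrix $H$ with columns $h(u)=(1,u)$, $u\ne0$, is admissible for $k=3$. For this $H$, fixed $R>R_{\mathrm{EB}}(p)$ and large $n$, every $G$ gives error probability at least $1/2-1/M$.
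\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:opt}. We now turn to general $r$.

\begin{theorem}\label{thm:dither}
Let $k\ge4$, $p,q\in(0,1/2)$ and $0<r<(1-2p)(1-2q)$. Suppose that
\begin{equation}\label{eq:window}
r\,(1-H_2(q))<R<1-H_2(p*q).
\end{equation}
Then there is $c=c(p,q,r,R)>0$ such that, for all large $n$ and with probability at least $1-2^{-n}$ over $F(n,Rn,k)$, the $q$-dithered code has $\Perr(\C)\le2^{-cn}$.
\end{theorem}

To compare this with the converse, put
\[
\Delta\triangleq r-(1-H_2(p)),\qquad g(q)\triangleq rH_2(q)-H_2(p*q)+H_2(p).
\]
Then
\begin{equation}\label{eq:g}
g(q)-\Delta=1-H_2(p*q)-r(1-H_2(q)),
\end{equation}
so the interval in (\ref{eq:window}) is nonempty exactly when $g(q)>\Delta$. The converse has the same form, with $\Delta$ multiplied by
\[
\sigma(p,R)\triangleq\max\{4p-1,\;2p-2\theta(1-\theta)\},\qquad\text{where }\theta=H_2^{-1}(1-R).
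\]

\begin{theorem}\label{thm:conv}
Let $p\in(0,1/2)$ and $1-H_2(p)<r\le1$. If $R\in(0,1]$ is achievable against non-adaptive adversaries, then some $q\in[0,1/2]$ satisfies
\[
R\le1-H_2(p*q)\qquad\text{and}\qquad g(q)\ge\sigma(p,R)\,\Delta.
\]
If $R$ is achievable with deterministic encoders, then $R\le R_{\mathrm{EB}}(p)$.
\end{theorem}

For the last statement, let $D(y)=1-H_2\big((1-\sqrt y)/2\big)$ for $y\in[0,1]$, and let
\[
\psi(\kappa)=\max\{y\in[0,1]:\kappa D(y)\le y\}.
\]
This function equals $1$ for $\kappa\le1$ and decreases to $0$ at $\kappa=2\ln2$.

\begin{corollary}\label{cor:cap}
The capacity satisfies the following.
\begin{enumerate}
\item[(a)] For $p\in(0,1/2)$, $C(p,r)=1-H_2(p)$ if and only if $r\le1-H_2(p)$.
\item[(b)] For fixed $p\in(0,1/2)$ and $\Delta\downarrow0$, $\;1-H_2(p)-C(p,r)=\Theta_p(\Delta/\log(1/\Delta))$.
\item[(c)] For every fixed $\kappa\ge0$,
\[
\lim_{p\uparrow1/2}\frac{C\big(p,\kappa(1-H_2(p))\big)}{1-H_2(p)}=\psi(\kappa).
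\]
\end{enumerate}
All lower bounds on $C$ here are attained by plain or dithered PL codes with $k=4$.
\end{corollary}

\subsection{Concentration Inequality}

A \textit{weight} is a function $w:\{0,1\}^n\times\{0,1\}^n\to[0,1]$. With expectations taken over independent uniform strings, its mean and its largest row and column means are
\[
\bar w=\EE_{x,x'}\,w(x,x'),\qquad w_1=\max_x\EE_{x'}\,w(x,x'),\qquad w_2=\max_{x'}\EE_x\,w(x,x').
\]
We are interested in the following sum over ordered pairs of messages:
\[
V(w)\triangleq\sum_{u\ne u'}w(\C(u),\C(u')).
\]

\begin{lemma}\label{lem:conc}
Let $k\ge4$, let $\C$ be drawn from $F(n,Rn,k)$, and let $w$ be a weight. For an integer $t\ge1$, put
\[
\Lambda_t(w)\triangleq M^2\bar w+4^{t-1}(2+Mw_1+Mw_2).
\]
Then $\EE[V(w)^t]\le\Lambda_t(w)^t$. In particular, $\PP(V(w)>\lambda\Lambda_t(w))\le\lambda^{-t}$ for all $\lambda>0$.
\end{lemma}

The order $t$ is not limited by $k$. The idea is that $t-1$ pairs of codewords reveal $G$ only on a subspace with at most $4^{t-1}$ elements, and few other pairs are affected by this information. The proof is in Appendix \ref{app:conc}.

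\section{Proof of Theorems \ref{thm:main} and \ref{thm:dither}}

\subsection{Overview of the Proofs}

Once the code is fixed, a randomized adversary is a mixture of deterministic ones, so it suffices to consider the latter. A deterministic adversary is a binary decision tree with $2^\rho$ leaves. Each leaf has a \textit{label} $\ell=(\Z,z,e)$, consisting of the coordinates read, their values and the error string chosen. The transmitted word $X$ reaches that leaf if and only if $X_\Z=z$.

There are doubly exponentially many trees, but at most $\binom n\rho2^\rho2^n\le6^n$ labels. We bound the error that occurs at a leaf by a sum $V(w_\ell)$ that depends only on its label, and we take a union bound over labels. In the less noisy region, $M^2\bar w_\ell$ is exponentially large. We can therefore take $t$ proportional to $n$ in Lemma \ref{lem:conc}, and a constant $\lambda$ already pays for the union bound. This is why only a constant number of bits is lost.

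\begin{lemma}\label{lem:tree}
Let $k\ge4$. Suppose that each label $\ell$ is assigned a weight $w_\ell$, not depending on $G$, with $\Lambda_t(w_\ell)\le\Lambda$. With probability at least $1-2^{-n}$ over $F(n,Rn,k)$, every deterministic adversary satisfies
\[
\sum_{\text{leaves }\ell}V(w_\ell)\le2^\rho\,2^{4n/t}\Lambda.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:conc} with $\lambda=2^{4n/t}$. The probability that $V(w_\ell)>2^{4n/t}\Lambda$ for some label is at most $6^n16^{-n}\le2^{-n}$.
\end{proof}

\subsection{Detailed Proof of Theorem \ref{thm:main}}

Let $b=2^{-n}|\B_{pn}|$. We may assume $Mb\le1$, since otherwise the right side of (\ref{eq:main}) exceeds $1$. For a label $\ell=(\Z,z,e)$, define
\[
w_\ell(x,x')=\mathds{1}\{x_\Z=z\}\,\mathds{1}\{|x\oplus e\oplus x'|\le pn\}.
\]
This weight has mean $2^{-\rho}b$, and its row and column means are at most $b$. Hence
\[
\Lambda_t(w_\ell)\le M^22^{-\rho}b+4^t.
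\]

Suppose that $\C(u)$ reaches a leaf with label $\ell$ and that Bob outputs $u'\ne u$. Then $\C(u')$ is at least as close to $\C(u)\oplus e$ as $\C(u)$ is, so $w_\ell(\C(u),\C(u'))=1$. The number of wrongly decoded messages is therefore at most the sum of $V(w_\ell)$ over the leaves. By Lemma \ref{lem:tree}, with probability at least $1-2^{-n}$,
\[
\Perr(\C)\le\frac{2^\rho\,2^{4n/t}}{M}\left(M^22^{-\rho}b+4^t\right)=2^{4n/t}\left(Mb+\frac{4^t2^\rho}{M}\right).
\]
Since $M=2^{Rn}$ and $\rho\le rn$, this proves (\ref{eq:main}). \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (a), take $t=\lceil\sqrt n\rceil$ and use $|\B_{pn}|\le2^{nH_2(p)}$. For (b), take $t=\lceil\gamma n/4\rceil$. Then $2^{4n/t}\le2^{16/\gamma}$, so the first term of (\ref{eq:main}) contributes at most $\delta/2$. Also $4^t\le4\cdot2^{\gamma n/2}$ and $(R-r)n\ge\gamma n-O_{\gamma,\delta}(1)$. The second term thus contributes $O_{\gamma,\delta}(2^{-\gamma n/2})$, which is at most $\delta/2$ for large $n$.
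\end{proof}

\subsection{Detailed Proof of Theorem \ref{thm:dither}}

Since $1-2(p*q)=(1-2p)(1-2q)>r$, we can fix $\eta>0$ such that $s\triangleq p*q+\eta$ satisfies
\begin{equation}\label{eq:eta}
s<\frac{1-r}2,\qquad r(1-H_2(q))+\eta<R<1-H_2(s).
\end{equation}
Put
\[
a=2^{-\rho H_2(q)+\eta n},\qquad b=2^{-n}|\B_{sn}|,\qquad N=\frac{M2^{-\rho}}{2a}.
\]
By (\ref{eq:eta}), both $Mb$ and $1/N$ are $2^{-\Omega(n)}$. Call $v\in\{0,1\}^\rho$ \textit{typical} if $q^{|v|}(1-q)^{\rho-|v|}\le a$. By Hoeffding's inequality, each of the following is also $2^{-\Omega(n)}$.
\begin{itemize}
\item The probability $\tau_0$ that $\rho$ i.i.d.\ Bernoulli($q$) bits are not typical.
\item $\tau_1\triangleq\max_{e\in\B_{pn}}\PP(|W\oplus e|>sn)$, because $\EE|W\oplus e|=qn+(1-2q)|e|\le(p*q)n$.
\item The probability $\tau_2$ that a uniform string of length $n-\rho$ has weight at most $sn$, because $s<(1-r)/2$.
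\end{itemize}

Fix a label $\ell=(\Z,z,e)$. For $x\in\{0,1\}^n$, let $\mathcal{L}(x)$ be the event that $(x\oplus W)_\Z=z$ and $W_\Z$ is typical. This event prescribes the value of $W_\Z$, so $\PP(\mathcal{L}(x))\le a$. Hence the following is a weight, where the probabilities are over $W$:
\[
w_\ell(x,x')=\frac1{2a}\left[\frac{\PP\big(\mathcal{L}(x),\,|W\oplus e|>sn\big)}{M-1}+\PP\big(\mathcal{L}(x),\,|x\oplus W\oplus e\oplus x'|\le sn\big)\right].
\]

We bound the three parameters of $w=w_\ell$. Averaging over $x'$ gives $w_1\le\frac12\big(\frac1{M-1}+b\big)$, so $Mw_1\le2$ for large $n$. If $x$ is uniform, then $x\oplus W$ is uniform and independent of $W$. It equals $z$ on $\Z$ with probability $2^{-\rho}$, and given this it remains uniform outside $\Z$. Therefore
\[
\bar w\le\frac{2^{-\rho}}{2a}\left(\frac{\tau_1}{M-1}+b\right),\qquad w_2\le\frac{2^{-\rho}}{2a}(\tau_1+\tau_2).
\]
For the second bound we counted only the coordinates outside $\Z$ in the distance to $x'$. It follows that
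\[
\Lambda_t(w_\ell)\le\Lambda\triangleq N(2\tau_1+Mb)+4^t\big(1+N(\tau_1+\tau_2)\big).
\]

Now fix a deterministic adversary. Given $U$, each coordinate that it reads is new and is determined by the dither bits at the coordinates read before. The dither bits at the $\rho$ coordinates read, taken in order, are thus i.i.d.\ Bernoulli($q$). They fail to be typical with probability $\tau_0$.

If Bob errs, then either $|W\oplus e|>sn$, or the codeword of another message lies within distance $sn$ of the received word. By the union bound, the probability of reaching the leaf $\ell$ with typical $W_\Z$ and making an error is at most $\frac{2a}MV(w_\ell)$. Lemma \ref{lem:tree} now shows that, with probability at least $1-2^{-n}$,
\[
\Perr(\C)\le\tau_0+\frac{2^{4n/t}\Lambda}{N}=\tau_0+2^{4n/t}\left(2\tau_1+Mb+4^t\left(\frac1N+\tau_1+\tau_2\right)\right).
\]
With $t=\lceil\sqrt n\rceil$, the right side is $2^{-\Omega(n)}$. \qed

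\section{Proof of Theorem \ref{thm:conv} and Corollary \ref{cor:cap}}

\subsection{Overview of Proof of Theorem \ref{thm:conv}}

In this section the code is arbitrary, $U$ is its uniform message and $X$ is the transmitted word. Let $Z^{(\alpha)}$ be obtained from $X$ by revealing each bit independently with probability $\alpha$ and erasing it otherwise. Put $r_n=r-n^{-1/3}$.

The first step shows that a reliable code must leave the adversary uncertain about a typical bit of $X$. An adversary who can estimate $X$ well is able to make two messages look equally plausible to Bob. It need not know $X$ exactly, because it can disguise its estimation error by adding a simulated error for the second message.

\begin{lemma}\label{lem:attack}
Let $p\in(0,1/2)$ and $r\in(0,1]$. If a sequence of codes achieves rate $R\in(0,1]$ against non-adaptive adversaries, then
\[
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\Ent\big(X_i\mid Z^{(r_n)}\big)\ge\sigma(p,R).
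\]
\end{lemma}

After reading a fraction $1-H_2(p)$ of the bits, the adversary has as much information about $X$ as Bob gets through a BSC($p$). By Lemma \ref{lem:attack}, its remaining $\Delta n$ reads yield at least about $\sigma\Delta n$ further bits. Bob already recovers the whole message, so this surplus must concern the encoder's private randomness. The next lemma converts such a surplus into a loss of rate.

\begin{lemma}\label{lem:single}
Let $p\in(0,1/2)$ and $\alpha\in[0,1]$, and let $Y$ be the output of a BSC($p$) with input $X$.
\begin{enumerate}
\item[(a)] If $\alpha=1-H_2(p)$, then $I(X;Z^{(\alpha)})\ge I(X;Y)$.
\item[(b)] There is $q\in[0,1/2]$, equal to $0$ if $X$ is a function of $U$, such that
\begin{align*}
I(X;Y\mid U)&\ge n\,[H_2(p*q)-H_2(p)],\\
I(X;Z^{(\alpha)}\mid U)-I(X;Y\mid U)&\le n\,[\alpha H_2(q)-H_2(p*q)+H_2(p)].
\end{align*}
\end{enumerate}
\end{lemma}

Part (a) is the known fact that an erasure channel is more capable than a BSC of the same capacity (see \cite{Nair}). Both parts are proved in Appendix \ref{app:single}.

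\subsection{Detailed Proof of Theorem \ref{thm:conv}}

\begin{proof}[Proof of Lemma \ref{lem:attack}]
Suppose the conclusion fails. Then there is a constant $d>0$ with $2d<\sigma(p,R)$ such that $\sum_i\Ent(X_i\mid Z^{(r_n)})\le2dn$ along a subsequence. We restrict to that subsequence. By the definition of $\sigma$, we are in one of two cases.
\begin{itemize}
\item \textit{Case A:} there is $\beta\in(\theta,1/2)$ with $d+\beta(1-\beta)<p$, where $\theta=H_2^{-1}(1-R)$.
\item \textit{Case B:} $d+1/2<2p$.
\end{itemize}
Fix $\eta>0$ with $2d+2\beta(1-\beta)+4\eta\le2p$ in Case A, and with $d+1/2+3\eta\le2p$ in Case B.

\textit{Step 1: An estimate of $X$.} Let $J$ be a sequence of $j=\lceil\sqrt n\rceil$ independent uniform coordinates, and let $Z^+=(Z^{(r_n)},J,X_J)$. Draw $\tX$ from the conditional law of $X$ given $Z^+$, using fresh randomness. Two independent Bernoulli($\pi$) bits differ with probability $2\pi(1-\pi)\le H_2(\pi)/2$. Hence
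\[
\EE|X\oplus\tX|\le\frac12\sum_i\Ent(X_i\mid Z^+)\le dn.
\]
By Markov's inequality, the event $\mathcal{D}=\{|X\oplus\tX|\le(d+\eta)n\}$ has probability at least $\eta/(d+\eta)\ge\eta$.

\textit{Step 2: A second message.} In Case A, let $T$ be $\tX$ plus an independent uniform element of $\B_{\beta n}$. In Case B, let $T=(J,X_J)$. Using fresh randomness, draw $(U',X',\tX')$ from the conditional law of $(U,X,\tX)$ given $T$. The two triples are then i.i.d.\ given $T$. If $\mathcal{D}'$ is the analogue of $\mathcal{D}$ for the second triple, then
\begin{equation}\label{eq:DD}
\PP(\mathcal{D}\cap\mathcal{D}')=\EE\big[\PP(\mathcal{D}\mid T)^2\big]\ge\eta^2.
\end{equation}
Since $U'$ is a guess of $U$ made from $T$, we have
\[
\PP(U'=U)\le\frac1M\sum_\tau\max_u\PP(T=\tau\mid U=u).
\]
This is at most $2^n/(M|\B_{\beta n}|)$ in Case A and at most $2^j/M$ in Case B. Both bounds tend to $0$, the first because $H_2(\beta)>1-R$.

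\textit{Step 3: The two triples are close.} We claim that, with probability at least $\eta^3-o(1)$, both
\begin{equation}\label{eq:close}
|X'\oplus\tX'|+|X'\oplus\tX|\le(2p-\eta)n\quad\text{and}\quad|X\oplus\tX|+|X\oplus\tX'|\le(2p-\eta)n.
\end{equation}

In Case A, condition on $T$ and on $\mathcal{D}\cap\mathcal{D}'$. The strings $\tX\oplus T$ and $\tX'\oplus T$ are then i.i.d.\ and lie in $\B_{\beta n}$. If $\pi_i$ is the mean of their $i$th bit, then $\sum_i\pi_i\le\beta n$. By concavity, their expected distance is $\sum_i2\pi_i(1-\pi_i)\le2\beta(1-\beta)n$. By Markov's inequality, $|\tX\oplus\tX'|\le(2\beta(1-\beta)+\eta)n$ with conditional probability at least $\eta$. The triangle inequality then bounds both sums in (\ref{eq:close}) by $(2d+2\beta(1-\beta)+3\eta)n$. Together with (\ref{eq:DD}), this proves the claim in Case A.

In Case B, $T$ is a function of $Z^+$, so $X$ and $\tX$ have the same law given $T$. Thus $(\tX,X')$ and $(X,\tX')$ are both distributed as $(X,X')$. Let $P$ be the law of $X$, and for a given $J$ let $P_J$ be the law of $X_J$. Then
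\[
\PP(X=x,X'=x'\mid J)=\frac{P(x)P(x')\,\mathds{1}\{x_J=x'_J\}}{P_J(x_J)}.
\]
For any $\zeta>0$, the event $P_J(X_J)<\zeta2^{-j}$ has probability at most $\zeta$. Two fixed strings at distance more than $(1/2+\eta)n$ agree on $J$ with probability at most $(1/2-\eta)^j$. Consequently,
\[
\PP\big(|X\oplus X'|>(1/2+\eta)n\big)\le\zeta+\frac{(1-2\eta)^j}{\zeta},
\]
which is $o(1)$ for $\zeta=(1-2\eta)^{j/2}$. By (\ref{eq:DD}), both sums in (\ref{eq:close}) are at most $(d+1/2+2\eta)n$ with probability at least $\eta^2-o(1)$. This proves the claim in Case B.

\textit{Step 4: The attack.} Let $S$ be an independent uniform subset of $[n]$. Let $Q$ be the string that equals $\tX$ on $S$ and $\tX'$ outside $S$. Define
\[
E=Q\oplus\tX\oplus\tX'\oplus X',\qquad E'=Q\oplus\tX\oplus\tX'\oplus X,
\]
so that $X\oplus E=X'\oplus E'$. Call this common word $Y$. The string $E$ equals $X'\oplus\tX'$ on $S$ and $X'\oplus\tX$ outside $S$. Given the two triples, $|E|$ is therefore a sum of independent bits whose mean is half the first sum in (\ref{eq:close}). The same holds for $|E'|$ and the second sum. By Steps 2 and 3 and Hoeffding's inequality, the event
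\[
\mathcal{G}=\{U\ne U',\ |E|\le pn,\ |E'|\le pn\}
\]
has probability at least $\eta^3-o(1)$.

Exchanging the two triples and complementing $S$ preserves their joint law, and leaves $Y$ and $\mathcal{G}$ unchanged. For Bob's decoder $\phi$, this gives
\[
\PP(\mathcal{G},\,\phi(Y)\ne U)=\PP(\mathcal{G},\,\phi(Y)\ne U').
\]
The two events cover $\mathcal{G}$, so each has probability at least $\PP(\mathcal{G})/2$.

Finally, $E$ is computed from $Z^+$ and fresh randomness alone. The coordinates revealed by $Z^+$ are chosen independently of $(U,X)$, and with probability $1-o(1)$ there are at most $\rho$ of them. A non-adaptive adversary can read these coordinates, padded to $\rho$ in number, and apply $E$. It applies the zero string if either budget would be exceeded. This causes an error with probability at least $\eta^3/2-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
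Take a sequence of codes achieving $R$, and write $\sigma=\sigma(p,R)$ and $Z=Z^{(r_n)}$. Let $Y$ be the output of a BSC($p_n$) with input $X$, where $p_n=p-n^{-1/3}$. This channel flips at most $pn$ bits with probability $1-o(1)$, so Bob recovers $U$ from $Y$ with probability $1-o(1)$. By Proposition \ref{prop:opt}(a) we have $\log M=O(n)$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
I(U;Y)\ge\log M-o(n)\ge I(U;Z)-o(n).
\end{equation}

Let $\varphi(\alpha)=I(X;Z^{(\alpha)})$, and let the subscript $\sim i$ denote omission of coordinate $i$. The chain rule gives
\[
I(X;Z^{(\alpha)})=I(X;Z^{(\alpha)}_{\sim i})+\alpha\,\Ent(X_i\mid Z^{(\alpha)}_{\sim i}).
\]
The reveal probability of coordinate $i$ enters here only through the factor $\alpha$. Differentiating one coordinate at a time, we obtain
\[
\varphi'(\alpha)=\sum_i\Ent(X_i\mid Z^{(\alpha)}_{\sim i})\ge\sum_i\Ent(X_i\mid Z)\ge\sigma n-o(n)\qquad\text{for all }\alpha\le r_n.
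\]
The first inequality is data processing, and the second is Lemma \ref{lem:attack}. Integrate from $1-H_2(p_n)$ to $r_n$, an interval of length $\Delta-o(1)$, and apply Lemma \ref{lem:single}(a) at the lower end. This yields
\[
I(X;Z)\ge I(X;Y)+\sigma\Delta n-o(n).
\]
Now $I(X;Z)=I(U;Z)+I(X;Z\mid U)$, and likewise for $Y$. Using (\ref{eq:fano}) and $I(X;Y)\le n(1-H_2(p_n))$, we get
\begin{align*}
I(X;Z\mid U)-I(X;Y\mid U)&\ge\sigma\Delta n-o(n),\\
\log M&\le n(1-H_2(p_n))-I(X;Y\mid U)+o(n).
\end{align*}
Let $q_n$ be given by Lemma \ref{lem:single}(b) with parameters $p_n$ and $r_n$. By uniform continuity of $H_2$, the two inequalities become $g(q_n)\ge\sigma\Delta-o(1)$ and $R\le1-H_2(p*q_n)+o(1)$. Any limit point $q$ of $(q_n)$ has the required properties.

For deterministic encoders, $q_n=0$. Since $g(0)=0$ and $\Delta>0$, we get $\sigma\le0$. Thus $\theta(1-\theta)\ge p$, which means that $R=1-H_2(\theta)\le R_{\mathrm{EB}}(p)$.
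\end{proof}

\subsection{Proof of Corollary \ref{cor:cap}}

Define the increasing function
\begin{equation}\label{eq:f}
f(x)=H_2\big(p*H_2^{-1}(x)\big)-H_2(p),\qquad x\in[0,1].
\end{equation}
For fixed $p$ we have $H_2(p*q)-H_2(p)=\Theta_p(q)$ as $q\downarrow0$. Hence $f(x)=\Theta_p(x/\log(1/x))$ as $x\downarrow0$.

\textit{Part (b).} For the lower bound on $C$, choose $q$ with $H_2(q)=2\Delta/r$. For small $\Delta$ we have $g(q)=2\Delta-f(2\Delta/r)>\Delta$. We also have $r<(1-2p)(1-2q)$, because $1-H_2(p)<1-2p$. Theorem \ref{thm:dither} gives
\[
C(p,r)\ge1-H_2(p)-f(2\Delta/r).
\]
For the upper bound, note that $\sigma(p,R)$ is continuous and nondecreasing in $R$, and is at least $2p^2$ at $R=1-H_2(p)$. So there is $R_1\in(0,1-H_2(p))$, depending only on $p$, with $\sigma(p,R)\ge p^2$ for all $R\ge R_1$. If such an $R$ is achievable, the $q$ of Theorem \ref{thm:conv} satisfies $H_2(q)\ge g(q)\ge p^2\Delta$. Therefore
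\[
C(p,r)\le\max\{R_1,\;1-H_2(p)-f(p^2\Delta)\}.
\]
The two bounds prove (b).

\textit{Part (a).} Proposition \ref{prop:opt}(a) gives $C(p,r)\le1-H_2(p)$ for all $r$, and $C(p,r)$ is nonincreasing in $r$. By (b), it is strictly below $1-H_2(p)$ for all small $\Delta>0$ and tends to that value as $\Delta\downarrow0$. This proves (a). For $\Delta<0$, Corollary \ref{cor:main} shows that no dither is needed.

\textit{Part (c).} By (a), we may assume $\kappa>1$. The expansion
\[
D(y)=\frac1{\ln2}\sum_{i\ge1}\frac{y^i}{2i(2i-1)}
\]
shows that $D(y)/y$ increases strictly on $(0,1]$, from $1/(2\ln2)$ to $1$. It also shows that $D(\nu y)/D(\nu)\to y$ uniformly in $y\in[0,1]$ as $\nu\downarrow0$. Set $\nu=(1-2p)^2$ and $y=(1-2q)^2$. Then
\[
1-H_2(p)=D(\nu),\qquad 1-H_2(q)=D(y),\qquad 1-H_2(p*q)=D(\nu y),\qquad r=\kappa D(\nu).
\]

The lower bound is trivial if $\psi(\kappa)=0$. Otherwise fix $y\in(0,\psi(\kappa))$, so that $\kappa D(y)<y$. For small $\nu$ we have $rD(y)<D(\nu y)$ and $r\le\kappa\nu<\sqrt{\nu y}$. These are the conditions of Theorem \ref{thm:dither}, so $C(p,r)\ge D(\nu y)=(y-o(1))D(\nu)$. Now let $y\uparrow\psi(\kappa)$.

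For the upper bound, take any sequence $p\uparrow1/2$ with achievable rates $R_p>0$. Theorem \ref{thm:conv}, the identity (\ref{eq:g}) and the bound $\sigma\ge4p-1$ give $y_p\in[0,1]$ with
\[
R_p\le D(\nu y_p)\qquad\text{and}\qquad\frac{D(\nu y_p)}{D(\nu)}-\kappa D(y_p)\ge-(2-4p)(\kappa-1).
\]
Every limit point $y$ of $(y_p)$ thus satisfies $\kappa D(y)\le y$, and so $y\le\psi(\kappa)$. Hence $\limsup R_p/D(\nu)\le\psi(\kappa)$. \qed

\appendices

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

We first record what the hypothesis $k\ge4$ gives. No set of between one and four columns of $H$ sums to zero, and $h(0)=0$. So $h$ is injective. Moreover, two different unordered pairs of distinct messages have different sums $h(u)\oplus h(u')$. Otherwise the nonzero messages in their symmetric difference would index between one and four columns with sum zero. Therefore
\begin{equation}\label{eq:sidon}
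\big|\{(u,u'):u\ne u',\ h(u)\oplus h(u')=v\}\big|\le2\qquad\text{for every }v\in\{0,1\}^m.
\end{equation}

Write $V=V(w)$. Let $L$ be a fixed linear subspace of $\{0,1\}^m$, and let $G|_L$ be the restriction of the map $G$ to $L$. We claim that
\begin{equation}\label{eq:cond}
\EE\big[V\,\big|\,G|_L\big]\le M^2\bar w+|L|\,(2+Mw_1+Mw_2).
\end{equation}
A uniform linear map takes independent uniform values on any basis. Hence, given $G|_L$, the images of vectors that are linearly independent modulo $L$ are independent and uniform. Each ordered pair $u\ne u'$ belongs to exactly one of four classes.
\begin{enumerate}
\item $h(u)\oplus h(u')\in L$. By (\ref{eq:sidon}) there are at most $2|L|$ such pairs, and each contributes at most $1$.
\item $h(u)\in L$ and $h(u')\notin L$. Since $h$ is injective, there are at most $|L|M$ such pairs. Given $G|_L$, the word $\C(u)$ is fixed and $\C(u')$ is uniform, so each contributes at most $w_1$.
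\item $h(u)\notin L$ and $h(u')\in L$. In the same way, there are at most $|L|M$ such pairs, and each contributes at most $w_2$.
\item None of $h(u)$, $h(u')$ and $h(u)\oplus h(u')$ lies in $L$. Then $h(u)$ and $h(u')$ are linearly independent modulo $L$. There are at most $M^2$ such pairs, and each contributes $\bar w$.
\end{enumerate}
Adding the four contributions proves (\ref{eq:cond}).

Now let $1\le j\le t$. Expand $V^{j-1}$ as a sum of products
\[
\Pi=\prod_{i=1}^{j-1}w\big(Gh(u_i),Gh(u_i')\big),
\]
one for each sequence of $j-1$ ordered pairs of distinct messages. For a given sequence, let $L$ be the span of the vectors $h(u_i)$ and $h(u_i')$. This subspace does not depend on $G$, it has at most $4^{t-1}$ elements, and $\Pi$ is a nonnegative function of $G|_L$. By (\ref{eq:cond}), $\EE[\Pi V]\le\Lambda_t(w)\,\EE[\Pi]$. Summing over all sequences gives $\EE[V^j]\le\Lambda_t(w)\,\EE[V^{j-1}]$, and hence $\EE[V^t]\le\Lambda_t(w)^t$. The tail bound is Markov's inequality applied to $V^t$. \qed

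\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

\textit{Part (a).} Let the adversary draw $e$ uniformly from $\B_{pn}$. Given any message, each received word then has probability at most $1/|\B_{pn}|$. The decoding regions are disjoint, so $1-\delta\le2^n/(M|\B_{pn}|)$.

\textit{Part (b).} The columns $(1,u)$ are distinct, and the sum of an odd number of them has first coordinate $1$. So $H$ is admissible for $k=3$. For this $H$ we can write $\C(u)=g_0\oplus G'u$ for all $u\ne0$, where $g_0$ is the first column of $G$ and $G'$ consists of the others.

By the Elias--Bassalygo and Plotkin bounds \cite{MS}, a binary code of length $n$ with minimum distance greater than $2\lfloor pn\rfloor$ has at most $2^{nR_{\mathrm{EB}}(p)+o(n)}$ words. For large $n$ there is therefore a message $v\ne0$ with $|G'v|\le2\lfloor pn\rfloor$. Write $G'v=e\oplus e'$ with $e,e'\in\B_{pn}$. For every $u\notin\{0,v\}$,
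\[
\C(u)\oplus e=\C(u\oplus v)\oplus e'.
\]
Thus the decoder fails on $u$ under the error $e$, or on $u\oplus v$ under the error $e'$. The error probabilities of these two fixed attacks sum to at least $(M-2)/M$, so one of them is at least $1/2-1/M$. \qed

\section{Proof of Lemma \ref{lem:single}}\label{app:single}

We use the theorem of Wyner and Ziv \cite{WZ} that the function $f$ in (\ref{eq:f}) is convex on $[0,1]$. It satisfies $f(0)=0$ and $f(1)=1-H_2(p)$.

Write $Z=Z^{(\alpha)}$, and take $Y$ and $Z$ to be independent given $X$. Let $A$ be either a constant or $U$, and put $B_i=(A,Y_{<i},Z_{>i})$. By telescoping and the chain rule,
\begin{align*}
I(X;Z\mid A)-I(X;Y\mid A)&=\sum_{i=1}^n\big[I(X;Y_{<i},Z_{\ge i}\mid A)-I(X;Y_{\le i},Z_{>i}\mid A)\big]\\
&=\sum_{i=1}^n\big[I(X;Z_i\mid B_i)-I(X;Y_i\mid B_i)\big].
\end{align*}
Choose $i$ uniformly, choose $b$ according to the law of $B_i$, and let $\xi=\Ent(X_i\mid B_i=b)$. The channel noise at coordinate $i$ is independent of $(X,B_i)$. So $I(X;Z_i\mid B_i=b)=\alpha\xi$ and $I(X;Y_i\mid B_i=b)=f(\xi)$, and therefore
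\begin{equation}\label{eq:tele}
I(X;Z\mid A)-I(X;Y\mid A)=n\,\EE[\alpha\xi-f(\xi)].
\end{equation}
Convexity gives $f(\xi)\le(1-H_2(p))\xi$. Taking $A$ constant proves (a).

For (b), take $A=U$ and $q=H_2^{-1}(\EE\xi)$. If $X$ is a function of $U$, then $\xi=0$ and $q=0$. By Jensen's inequality, $\EE f(\xi)\ge f(\EE\xi)=H_2(p*q)-H_2(p)$. With (\ref{eq:tele}), this gives the second inequality of (b). The first follows from
\[
I(X;Y\mid U)=\sum_i\big[\Ent(Y_i\mid U,Y_{<i})-H_2(p)\big]\ge\sum_i\big[\Ent(Y_i\mid B_i)-H_2(p)\big]=n\,\EE f(\xi).
\]
This completes the proof. \qed

\end{document}
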